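\documentclass[12pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The possible shocks in rank-one inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

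\begin{abstract}
The limit free energy of rank-one matrix inference solves a Hamilton-Jacobi equation whose initial condition depends on the prior. We ask which singularities this solution can have. For every prior with bounded support, we show that the shocks consist of finitely many points and analytic arcs, and that there are finitely many phase transitions. We then determine all the phase diagrams of bounded priors with nonzero mean; in particular, any finite set of signal-to-noise ratios is the set of transitions of such a prior. Unbounded priors behave differently. The free energy can be nowhere analytic however light the tails are, and there can be infinitely many first-order transitions when all moments of order less than six are finite.
\end{abstract}

\maketitle

\section{Motivation}

This paper is about the singularities of the Hamilton-Jacobi equation that Mourrat \cite{M} associated with the inference of a rank-one matrix. That equation has to be understood in the viscosity sense because its solutions form shocks, and the shocks that meet the boundary of the domain are the phase transitions of the inference problem. The prior enters only through the initial condition. How many shocks can such an initial condition produce, and of what kind?

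\smallskip

The Curie-Weiss model shows what is involved. Its limit free energy solves
\[
\partial_t \mathsf F-(\partial_h\mathsf F)^2=0,\qquad \mathsf F(0,h)=\log\cosh h .
\]
The characteristic issued from $r$ is the line $h=r-2t\tanh r$. Characteristics first cross where the second derivative of the initial condition is maximal. Here this second derivative has one local maximum, and there is one shock, born at $(t,h)=(\frac12,0)$. For general data, the number of shocks is controlled in the same way by the zeros of the third derivative \cite{TT}. Smoothness of the data does not prevent shocks from accumulating \cite{Sch}. Analyticity does, and for a Curie-Weiss model with bounded spins, the initial condition is analytic on the whole line.

\smallskip

In the inference problem, the initial condition $\psi$ is only defined on $[0,\infty)$, and it need not be analytic at the origin. For the uniform prior on $\{\pm1\}$ and a standard Gaussian $z$, we have
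\[
1-2\psi'(r)=e^{-r/2}\,\E\left[\frac{1}{\cosh(\sqrt r z)}\right],
\]
and the Taylor series of this function at $0$ diverges. Yet the origin is the point that governs the onset of recovery for a centered prior. A cascade of transitions accumulating at the recovery threshold is therefore conceivable.

\smallskip

We will see that such cascades do occur for some unbounded priors, and never for bounded ones. When the prior is bounded, $\psi$ turns out to be a Gaussian average of one fixed analytic function, and is thus determined by its Taylor series at the origin. Beyond finiteness, there is very little restriction on what can happen. A rare large value of the signal becomes visible at a sharply defined signal-to-noise ratio, and by superposing such values we can give $\psi$ essentially any convex shape, up to scale.

\section{Phase diagrams, main results}
\label{s.results}

Let $P$ be a probability measure on $\R$ with finite second moment. In rank-one estimation, we observe $\sqrt{t/N}\,\bar x\bar x^{\mathsf t}+W$ and $\sqrt h\,\bar x+z$, where $\bar x\in\R^N$ has independent entries with law $P$, and $W$ and $z$ have independent standard Gaussian entries. We only study the large-$N$ limit, so from now on $\bar x\sim P$ and $z$ are scalar. For $r,h\ge0$ and $t>0$, we set
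\[
\psi(r):=\E\log\int e^{\sqrt r zx+rx\bar x-\frac r2x^2}\,\d P(x),
\qquad
\Phi_{t,h}(r):=\psi(r)-\frac{(r-h)^2}{8t},
\]
and
\begin{equation}\label{e.hl}
f(t,h):=\sup_{r\ge0}\Phi_{t,h}(r).
\end{equation}
When $P$ is bounded, that is, has bounded support, it is proved in \cite{M} that $f$ is the limit free energy, and is the viscosity solution of
\begin{equation}\label{e.hj}
\partial_tf-2(\partial_hf)^2=0\quad\text{in }(0,\infty)^2,\qquad f(0,\cdot)=\psi,
\end{equation}
with a Neumann condition at $h=0$. For $h=0$, and if diagonal entries are discarded, the convergence of the free energy only requires a finite second moment \cite{LM}. The maximizers in \eqref{e.hl} are the starting points of the characteristics that arrive at $(t,h)$. If $\Phi_{t,0}$ has a unique maximizer $r$, we call $q_*(t):=2\psi'(r)$ the \emph{overlap}. The limit mean-square error per entry of the matrix is then $(\E\bar x^2)^2-q_*(t)^2$, see \cite{LM}.

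\begin{definition}
A point $(t,h)\in(0,\infty)\times[0,\infty)$ is \emph{regular} if $\Phi_{t,h}$ has a unique maximizer $r$ and $\Phi_{t,h}''(r)<0$. The other points form the \emph{shock set} $\cS$. A \emph{phase transition} is a point $t>0$ at which $f(\cdot,0)$ is not real-analytic. It is of \emph{first order} if $f(\cdot,0)$ is not differentiable at $t$. The \emph{order} of a maximizer is the order to which $\Phi'_{t,h}$ vanishes there.
\end{definition}

\begin{theorem}[Finitely many shocks]\label{t.finite}
Assume that $P$ is bounded and is not a Dirac mass.
\begin{enumerate}
\item The set $\cS$ is compact, and is a finite union of points and real-analytic arcs. The function $f$ is real-analytic in $(0,\infty)^2\setminus\cS$.
\item The phase transitions are the values of $t$ such that $(t,0)\in\cS$. There are finitely many of them, all smaller than $\frac52(\E\bar x^2)^{-2}$. At each of them, there are finitely many maximizers, each of finite order.
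\item The numbers of points, arcs and phase transitions are bounded by a constant depending only on the ratio between the diameter of the support of $P$ and its standard deviation.
\end{enumerate}
\end{theorem}

The theorem rests on the following property of the initial condition.

\begin{proposition}[Gaussian representation]\label{p.rep}
If $P$ is supported in $[-1,1]$, then there exists a function $B$, holomorphic in the strip $\{|\im\theta|<\frac12\}$ and bounded there by $Ce^{|\theta|^2+2|\theta|}$ for a universal constant $C$, such that
\[
\psi(r)=\E\,B(\sqrt r z)\qquad\text{for every }r\in[0,\tfrac14].
\]
\end{proposition}

For a bounded prior, we define the \emph{type} of a transition $t$ to be the sequence $\mathbf m=(m_1,\dots,m_\ell)$ of the orders of the maximizers $r_1<\dots<r_\ell$ of $\Phi_{t,0}$. The type gives the number $\ell$ of coexisting phases, and the transition is of first order if and only if $\ell\ge2$. It also gives the critical exponents: as $t'\downarrow t$,
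\begin{equation}\label{e.exponent}
q_*(t')-q_*(t+)\asymp
\begin{cases}
(t'-t)^{1/m_\ell}&\text{if }r_\ell>0,\\
(t'-t)^{1/(m_\ell-1)}&\text{if }r_\ell=0,
\end{cases}
\end{equation}
and the exponent on the left of $t$ is $1/m_1$ if $r_1>0$. The \emph{phase diagram} of $P$ is the list $(t_1,\mathbf m_1),\dots,(t_k,\mathbf m_k)$ of its transitions and their types. We say that a finite list of this form is \emph{admissible} if $0<t_1<\dots<t_k$ and each $\mathbf m_i$ is a nonempty finite sequence of odd positive integers, different from the sequence $(1)$.

\begin{theorem}[Classification]\label{t.class}
\hfill
\begin{enumerate}
\item The phase diagrams of bounded priors with nonzero mean are exactly the admissible lists.
\item The phase diagrams of centered bounded priors whose first transition is strictly below the spectral threshold $\frac12(\E\bar x^2)^{-2}$ are exactly the nonempty admissible lists in which $\mathbf m_1$ begins with $1$.
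\end{enumerate}
In both cases, each list is realized by a prior with finite support.
\end{theorem}

Our last main result shows that no bound on the tails, short of bounded support, implies that the number of phase transitions is finite.

\begin{theorem}[Unbounded priors]\label{t.unbounded}
\hfill
\begin{enumerate}
\item Let $\tau:[1,\infty)\to(0,1]$ be nonincreasing. There exists a prior $P$ on $[1,\infty)$, with finite second moment and with $P((a,\infty))\le\tau(a)$ for every $a\ge1$, such that neither $\psi$ nor $f(\cdot,0)$ is real-analytic at any point of $(0,\infty)$.
\item There exists a symmetric prior with unit variance, and with finite moments of every order less than $6$, that has infinitely many first-order transitions accumulating at the spectral threshold $t=\frac12$.
\end{enumerate}
\end{theorem}

For a general prior, the earlier results we are aware of only bound the size of the exceptional set. The function $f(\cdot,0)$ is differentiable outside a countable set \cite{LM}. The fluctuation results of \cite{EKJ,CCM} are stated on the set of full measure where it is twice differentiable. For subgaussian priors, the signal strengths at which state evolution has a marginal fixed point form a null set \cite[Lemma~D.4]{FJSW}. Section~\ref{s.finite} shows that these three exceptional sets are finite for bounded priors. In \cite{BDMKLZ}, it is assumed that $\Phi_{t,0}$ has at most three critical points, and many specific priors are studied in \cite{LKZ}. Analyticity of the scalar mean-square error $\E\bar x^2-2\psi'$ is proved in \cite{GWSV} under a non-vanishing condition, and is sometimes quoted without it. By Theorem~\ref{t.unbounded}, some condition is needed even for subgaussian inputs.

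\smallskip

Several of our arguments have classical origins. Proposition~\ref{p.rep} is a form of Borel summation, in the spirit of \cite{Sokal}. The way in which we count shocks follows the theory of scalar conservation laws \cite{Sch,TT}. The building block for Theorem~\ref{t.class} is the all-or-nothing behavior of sparse priors \cite{RXZ,BMR}, which we need here for a continuum of amplitudes and with all derivatives.

\smallskip

We leave two questions open. We do not determine which types occur for a centered prior whose first transition is at the spectral threshold. We also do not know whether infinitely many transitions of \emph{first order} are possible when all moments are finite.

\smallskip

Section~\ref{s.initial} contains the proof of Proposition~\ref{p.rep}. The three theorems are proved in Sections~\ref{s.finite}, \ref{s.class} and \ref{s.unbounded}. Tensors of higher order are treated in Section~\ref{s.tensor}.

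\section{The initial condition and basic estimates}
\label{s.initial}

We write $q:=2\psi'$ and $Y:=\sqrt r\,\bar x+z$, and we let $M_k$ be the centered moment of order $k$ of the law of $\bar x$ given $Y$. We use the following facts from \cite{GSV,GWSV}. The mutual information between $\bar x$ and $Y$ is $I(r)=\frac r2\E\bar x^2-\psi(r)$. The function $\psi$ is $C^1$ on $[0,\infty)$ and smooth on $(0,\infty)$, with
\begin{equation}\label{e.q}
q=\E\big[\E[\bar x\,|\,Y]^2\big]=\E\bar x^2-\E M_2,\qquad q'=\E M_2^2,\qquad q''=\E[M_3^2-2M_2^3].
\end{equation}
For each $r>0$, the quantity $q(r)$ is a continuous function of $P$ for the Wasserstein distance $W_2$, see \cite{WV}.

\smallskip

By \eqref{e.q}, we have $q(0)=(\E\bar x)^2$, the function $q'$ is unchanged when $P$ is translated, and $q'>0$ unless $P$ is a Dirac mass. Comparing with the estimator $Y/\sqrt r$ gives $rM_2\le\E[z^2\,|\,Y]$. Comparing also with the best estimator proportional to $Y$, we obtain
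\begin{equation}\label{e.basic}
q'(r)\le\frac3{r^2},\qquad\text{and}\qquad \frac r{1+r}\le q(r)\le1\quad\text{if }\E\bar x^2=1 .
\end{equation}
Finally, multiplying $\bar x$ by $s$ changes $\psi(r)$ into $\psi(s^2r)$, and $f(t,h)$ into $f(s^4t,s^2h)$.

\begin{proof}[Proof of Proposition~\ref{p.rep}]
The proof has two steps.

\smallskip

\emph{Step 1.} We write $\psi$ as a Gaussian average of a function that still depends on $r$. Let
\[
Z(\theta,r):=\int e^{\theta x-\frac r2x^2}\,\d P(x),\qquad G:=Z\log Z .
\]
The law of $\sqrt r\,Y$ has density $Z(\cdot,r)$ with respect to the law of $\sqrt rz$. Hence
\begin{equation}\label{e.psiG}
\psi(r)=\E\,G(\sqrt rz,r)=\frac1{\sqrt{2\pi r}}\int_\R e^{-\frac{\theta^2}{2r}}\,G(\theta,r)\,\d\theta .
\end{equation}
If $|\im\theta|\le\frac12$ and $|\im r|\le1$, then $|\im(\theta x-\frac r2x^2)|\le1$ on the support of $P$, so that
\[
\cos(1)\,e^{-|\theta|-|r|/2}\le\re Z\le|Z|\le e^{|\theta|+|r|/2}.
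\]
In this region, $G$ is therefore holomorphic and satisfies
\begin{equation}\label{e.Gbound}
|G(\theta,r)|\le Ce^{2|\theta|+|r|}.
\end{equation}
By Cauchy's formula on the circle $|r|=1$, we have $G(\theta,r)=\sum_{k\ge0}r^kG_k(\theta)$ for $|r|<1$, where each $G_k$ is holomorphic in the strip and $|G_k(\theta)|\le Ce^{2|\theta|}$.

\smallskip

\emph{Step 2.} We remove the powers of $r$. Let $Tg(\theta):=\theta\int_0^\theta g$. Gaussian integration by parts gives
\[
r\,\E\,g(\sqrt rz)=\E\,(Tg)(\sqrt rz).
\]
If $|g(\theta)|\le|\theta|^{2j}e^{2|\theta|}$ in the strip, then $|Tg(\theta)|\le|\theta|^{2j+2}e^{2|\theta|}/(2j+1)$ there. By induction,
\begin{equation}\label{e.Tk}
|T^kG_k(\theta)|\le C\,\frac{|\theta|^{2k}}{k!}\,e^{2|\theta|}.
\end{equation}
The function $B:=\sum_kT^kG_k$ is thus holomorphic and satisfies the announced bound. For $r\le\frac14$, this bound is integrable against the law of $\sqrt rz$, and Fubini's theorem yields
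\[
\psi(r)=\sum_kr^k\,\E\,G_k(\sqrt rz)=\sum_k\E\,(T^kG_k)(\sqrt rz)=\E\,B(\sqrt rz).\qedhere
\]
\end{proof}

\begin{lemma}[Zeros of the third derivative]\label{l.zeros}
Let $P$ range over the probability measures on a fixed compact interval, with the topology of weak convergence.
\begin{enumerate}
\item The function $\psi$ is real-analytic on $(0,\infty)$ and smooth on $[0,\infty)$. For every $k$ and $R$, the map $P\mapsto\psi$ is continuous into $C^k([0,R])$.
\item If $P$ is not a Dirac mass, then $\psi'''$ does not vanish to infinite order at any point of $[0,\infty)$.
\item For every $\delta,R>0$, the number of zeros of $\psi'''$ in $[0,R]$ is bounded uniformly over the priors with variance at least $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may take the interval to be $[-1,1]$. By \eqref{e.psiG} and \eqref{e.Gbound}, the function $\psi$ extends holomorphically to $\{\re r>0,\ |\im r|<1\}$. By Proposition~\ref{p.rep}, Cauchy's estimates for $B$, and the heat equation, it is smooth on $[0,\frac14]$, with
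\begin{equation}\label{e.heat}
\psi^{(n)}(r)=2^{-n}\,\E\,B^{(2n)}(\sqrt rz).
\end{equation}
If $P_j\to P$, then the corresponding functions $Z$, $G$, $G_k$ and $B$ converge locally uniformly. Since \eqref{e.Gbound} and \eqref{e.Tk} are uniform in $P$, dominated convergence in \eqref{e.psiG} and \eqref{e.heat} gives (1).

Suppose that $\psi'''$ vanishes to infinite order at $0$. By \eqref{e.heat}, we have $B^{(2n)}(0)=0$ for every $n\ge3$. The even part of $B$ is analytic on $\R$, so it is a polynomial of degree at most $4$. The odd part does not contribute to \eqref{e.heat}, so $\psi'''=0$ on $[0,\frac14]$, and then on $[0,\infty)$ by analyticity. The same conclusion holds if $\psi'''$ vanishes to infinite order at some $r>0$. The bounded function $q$ is then affine, hence constant, and $P$ is a Dirac mass. This proves (2).

If (3) fails, then by compactness there are priors $P_j\to P$ of variance at least $\delta$, and a point $r\in[0,R]$, such that the number of zeros of $\psi_j'''$ in any given neighborhood of $r$ is unbounded. By Rolle's theorem and (1), all the derivatives of $\psi'''$ vanish at $r$. This contradicts (2).
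\end{proof}

\section{Finiteness of the shock set}
\label{s.finite}

We begin with observations that hold for every prior. Each maximizer $r$ of $\Phi_{t,h}$ is a critical point, that is,
\begin{equation}\label{e.crit}
r=h+2tq(r).
\end{equation}
This includes the case $r=0$, because $\Phi_{t,h}'(0)=\frac12q(0)+\frac h{4t}\ge0$. In particular, $0$ can only be a maximizer if $h=0$ and $P$ is centered. By \eqref{e.crit}, maximizers are locally bounded as $(t,h)$ varies, and limits of maximizers are maximizers. We denote by $r_-(t,h)$ and $r_+(t,h)$ the smallest and the largest one.

\smallskip

On the boundary $h=0$, it is convenient to write
\begin{equation}\label{e.Lambda}
\Phi_{t,0}'(r)=\frac r2\left(\Lambda(r)-\frac1{2t}\right),\qquad\text{where }\ \Lambda(r):=\frac{q(r)}r .
\end{equation}
By the envelope theorem, the left and right derivatives of $f(\cdot,0)$ at $t$ are $r_-^2/(8t^2)$ and $r_+^2/(8t^2)$. Hence $t$ is a first-order transition if and only if $r_-<r_+$. For $t<t'$, the function $\Phi_{t',0}-\Phi_{t,0}$ is increasing, so that
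\begin{equation}\label{e.mono}
r_+(t,0)\le r_-(t',0).
\end{equation}
By \eqref{e.crit}, this inequality is strict unless both sides vanish. Likewise, $r_+(t,h)<r_-(t,h')$ for $h<h'$.

\begin{proof}[Proof of Theorem~\ref{t.finite}]
By scaling, we assume that $\E\bar x^2=1$. Let $\cZ$ be the set of zeros of $\psi'''$ in $(0,9]$, and let $n$ be its cardinality. We first check that $n$ is bounded in terms of the ratio $K$ between the diameter and the standard deviation. The diameter is at most $K$. If we rescale $P$ to have diameter $1$ and translate it into $[-1,1]$, then its variance becomes $K^{-2}$ and $\cZ$ is mapped into $(0,9K^2]$, so Lemma~\ref{l.zeros} applies. All the counts below depend only on $n$, and this will prove (3). We proceed in five steps.

\smallskip

\emph{Step 1.} We consider a regular point, with maximizer $r$. For nearby values of $(t,h)$, all maximizers lie in a neighborhood of $r$ on which $\Phi''_{t,h}<0$. The set of regular points is thus open. If $r>0$, the analytic implicit function theorem shows that $f$ is analytic near the point. If $r=0$, then $h=0$ and $0$ is a critical point of $\Phi_{t',0}$ for every $t'$, so $f(\cdot,0)$ vanishes near $t$.

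\smallskip

\emph{Step 2.} We localize the shock set. Let $(t,h)\in\cS$. There is a critical point $r_0$ of $\Phi_{t,h}$ with $\Phi_{t,h}''(r_0)\ge0$: we take an interior minimizer over $[r_-,r_+]$ if $r_-<r_+$, and the maximizer otherwise. Thus
\[
r_0=h+2tq(r_0),\qquad 2tq'(r_0)\ge1 .
\]
Since $q'$ is bounded, $t$ is bounded away from $0$. If $r_0=0$, then $h=0$, the prior is centered, and $t=\frac12$. If $r_0>0$, then $r_0q'(r_0)\ge q(r_0)$. By \eqref{e.basic}, this gives $r_0^2\le3(1+r_0)$, so $r_0<4$. It follows that $h<4$ and $2t\le r_0/q(r_0)\le1+r_0<5$. In all cases, we have $t<\frac52$ and $h<4$, and $r_+<9$ by \eqref{e.crit}. In view of Step~1, the set $\cS$ is compact.

\smallskip

\emph{Step 3.} We count the points of $\cS$ on a line. If $r<r'$ are two maximizers, then $\Phi'_{t,h}$ vanishes at $r$, at $r'$ and at a point in between. Since $\Phi_{t,h}'''=\psi'''$, Rolle's theorem gives
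\begin{equation}\label{e.between}
(r,r')\cap\cZ\neq\emptyset .
\end{equation}
So there are at most $n+1$ maximizers, and they have finite order by Lemma~\ref{l.zeros}. A positive maximizer has odd order, and it belongs to $\cZ$ if its order exceeds $1$. Hence $[r_-,r_+]$ meets $\cZ$ for every point of $\cS$, except possibly for $(\frac12,0)$. By \eqref{e.mono} and the remarks that follow it, $\cS$ has at most $n+1$ points on the line $h=0$, and at most $n$ points in $\{t\}\times(0,\infty)$ for each $t$.

\smallskip

\emph{Step 4.} We show that if $(t,0)\in\cS$, then $t$ is a phase transition and \eqref{e.exponent} holds. For $t'>t$, the maximizers of $\Phi_{t',0}$ are positive. This follows from \eqref{e.mono} if $r_+(t,0)>0$, and from $\Phi''_{t',0}(0)>\Phi''_{t,0}(0)=0$ otherwise. As $t'\downarrow t$, they decrease to $r_+=r_+(t,0)$, and by \eqref{e.Lambda} they satisfy
\[
\frac1{2t'}-\frac1{2t}=\frac2r\,\Phi_{t,0}'(r).
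\]
The right side vanishes at $r_+$ to order $m_\ell$ if $r_+>0$, and to order $m_\ell-1$ if $r_+=0$. Since $q'>0$, we obtain \eqref{e.exponent}. The argument on the left of $t$ is the same.

If $r_-<r_+$, we already know that $t$ is a transition. If $r_-=r_+>0$, then $m_\ell\ge3$, and $\partial_tf(\cdot,0)=q_*^2/2$ is not Lipschitz at $t$. If $r_+=0$, then $f(\cdot,0)$ vanishes on the left of $t$ and is positive on the right. This completes the proof of (2).

\smallskip

\emph{Step 5.} We describe $\cS\cap(0,\infty)^2$. We call a point of this set \emph{exceptional} if it has a maximizer of order greater than $1$, or if it has at least three maximizers. A maximizer $r$ of order greater than $1$ lies in $\cZ$ and determines the point, through $2tq'(r)=1$ and \eqref{e.crit}. So there are at most $n$ points of the first kind.

At a point with maximizers $r_1<r_2<r_3$, we use \eqref{e.between} to choose $\zeta,\zeta'\in\cZ$ with $r_1<\zeta<r_2<\zeta'<r_3$. Suppose that another point $(t',h')$, with $t'\ge t$, gives the same pair $(\zeta,\zeta')$. Then $\Phi_{t',h'}$ has a maximizer $r\in(r_1,r_3)$. The difference $\Phi_{t',h'}-\Phi_{t,h}$ is a nonconstant convex polynomial, so its value at $r$ is strictly smaller than its value at $r_1$ or at $r_3$. Since $r_1$ and $r_3$ maximize $\Phi_{t,h}$, this is a contradiction. So there are at most $n^2$ points of the second kind.

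Near a point of $\cS\cap(0,\infty)^2$ that is not exceptional, the two maximizers continue analytically as nondegenerate local maximizers. Denoting by $f_-$ and $f_+$ the corresponding values, we have $\cS=\{f_-=f_+\}$ locally. With $q_\pm:=q(r_\pm)$, the gradient of $f_\pm$ is $(q_\pm^2/2,q_\pm/2)$, and $q_-<q_+$. Hence $\cS$ is locally the graph of an analytic function of $t$, with slope
\[
\frac{\d h}{\d t}=-(q_-+q_+)\in[-2,0).
\]
Each connected component of the non-exceptional part is therefore a decreasing analytic graph over an open interval. Its left endpoint belongs to $\cS$ and satisfies $h>0$, so it must be exceptional. By Step~3, at most $n$ components share a left endpoint. There are thus at most $n(n+n^2)$ arcs, and (1) is proved.
\end{proof}

The positive marginal fixed points of state evolution, mentioned in Section~\ref{s.results}, correspond to the zeros of $rq'-q$. When $\E\bar x^2=1$, these zeros lie in $(0,4)$ by \eqref{e.basic}. Since $(rq'-q)'=2r\psi'''$, there are at most $n+1$ of them.

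\section{Priors with a prescribed phase diagram}
\label{s.class}

We first show that $q$ can be given a prescribed shape, up to a multiplicative constant and a small error. We then correct the error at finitely many points.

\smallskip

We call \emph{profile} a smooth function $Q:[0,\infty)\to[0,\infty)$ such that, for some $0<\alpha<\beta$, the derivative $Q'$ vanishes outside $(\alpha,\beta)$, and is equal in $(\alpha,\beta)$ to $\exp(-\frac1{r-\alpha}-\frac1{\beta-r})$ times a function that is smooth and positive on $[\alpha,\beta]$. We write $Q_L\Rightarrow Q$ if
\[
\sup_{r\ge0}\Big(|Q_L-Q|(r)+(1+r)\,|Q_L'-Q'|(r)\Big)\xrightarrow[L\to\infty]{}0
\]
and all derivatives converge locally uniformly in $(0,\infty)$.

\begin{proposition}[Sparse priors]\label{p.sparse}
Let $Q$ be a profile, let $\chi_1,\dots,\chi_d\in C_c^\infty((\alpha,\beta))$, and let $\delta>0$ be such that $Q_\lambda:=Q+2\sum_a\lambda_a\chi_a'$ is a profile for every $|\lambda|\le\delta$. There exist finitely supported priors $P_{L,\lambda}$ and constants $c_{L,\lambda}>0$ such that the associated functions $q_{L,\lambda}$ satisfy
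\[
\frac{q_{L,\lambda}(0)}{c_{L,\lambda}}=Q(0)\qquad\text{and}\qquad\frac{q_{L,\lambda}}{c_{L,\lambda}}\Rightarrow Q_\lambda,\quad\text{uniformly over }|\lambda|\le\delta .
\]
For each $L$, these priors are supported in a common compact interval, and $P_{L,\lambda}$ and $c_{L,\lambda}$ are continuous in $\lambda$.
\end{proposition}

\begin{proof}
We drop $\lambda$ from the notation; every estimate is uniform in it. Let $\rho:=e^{-L}$. Let $S$ have density proportional to $sQ'(s)$, let $\xi$ be an independent Bernoulli variable with mean $\rho$, and set
\[
\bar x:=\xi\sqrt{\frac{2L}S},\qquad c_L:=\frac{2\rho L}{\int sQ'(s)\,\d s}.
\]
We estimate $q'$ in three ranges of $r$, and then adjust the prior.

\smallskip

\emph{Step 1.} We take $r=e^u$ in a compact subset of $(0,\infty)$, and show that for every $k\ge1$,
\begin{equation}\label{e.sparse}
\partial_u^kI=\rho L\,\partial_u^k\,\E\min\left(\frac rS,1\right)+O(\rho\sqrt L).
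\end{equation}
Let $\nu$ be the density of $\log S$, and let $\sigma_j:=(\nu^{(j)}/\nu)(\log S)$. By the form of $Q'$ near $\alpha$ and $\beta$, each $\sigma_j$ has finite moments of all orders. Denoting by $\varphi$ the standard Gaussian density, we write the density of $Y$ as
\[
p=(1-\rho)\varphi+\rho g,\qquad g(y):=\int\varphi\big(y-\sqrt{2L}\,e^{b/2}\big)\,\nu(u-b)\,\d b .
\]
In this formula $u$ only appears in $\nu$, so that $\partial_u^jp(y)=p(y)\,\E[\xi\sigma_j\,|\,Y=y]$. Up to an additive constant, we have $I=-\int p\log p$. By the chain rule, $\partial_u^kI$ is equal to
\begin{equation}\label{e.mainterm}
-\E[\xi\sigma_k\log p(Y)]
\end{equation}
plus a fixed linear combination of terms of the form $\E\prod_{i=1}^l\E[\xi\sigma_{j_i}\,|\,Y]$. By the H\"older and Jensen inequalities, the integrand of such a term has $L^1$ norm at most $\prod_i\|\xi\sigma_{j_i}\|_{L^l}=O(\rho)$. These bounds and the one below are locally uniform in $u$, which justifies differentiating under the integral.

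To evaluate \eqref{e.mainterm}, we work conditionally on $\xi=1$, so that $Y=\sqrt{2Lr/S}+z$ has density $g$. We have
\[
-\log p(Y)=\min\Big(\frac{Y^2}2,\ L-\log g(Y)\Big)+O(1).
\]
The variable $Y^2/2-Lr/S$ is $O(\sqrt L)$ in $L^2$. Moreover, $g\le1$, and by the Cauchy-Schwarz inequality,
\[
\E\big[g(Y)^{-1/2}\,\big|\,\xi=1\big]=\int\sqrt g\le\Big(\pi\int(1+y^2)g(y)\,\d y\Big)^{1/2}\le C\sqrt L .
\]
Hence $\log g(Y)$ is $O(\log L)$ in $L^2$. It follows that \eqref{e.mainterm} is equal to $\rho L\,\E[\sigma_k\min(r/S,1)]+O(\rho\sqrt L)$. Since $\E\min(r/S,1)=\int\min(e^b,1)\,\nu(u-b)\,\d b$, this is \eqref{e.sparse}.

We now note that $q'=-2\partial_r^2I$, that $r^2\partial_r^2=\partial_u^2-\partial_u$, and that
\[
-2\rho L\,\partial_r^2\,\E\min\left(\frac rS,1\right)=c_LQ'(r).
\]
Thus $q'/c_L$ converges to $Q'$, with all its derivatives, locally uniformly in $(0,\infty)$.

\smallskip

\emph{Step 2.} We take $r\le\alpha/4$. We have $M_2\le\frac{2L}\alpha\,\P[\xi=1\,|\,Y]$, and
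\[
\E\big[\P[\xi=1\,|\,Y]^2\big]=\rho^2\int\frac{g^2}p\le2\rho^2\int\frac{g^2}\varphi\le2\rho^2e^{2Lr/\alpha}\le2\rho^{3/2}.
\]
Therefore $q'(r)\le CL^2\rho^{3/2}=o(c_L)$.

\smallskip

\emph{Step 3.} We take $r\ge8\beta$, so that $\sqrt r\,\bar x\ge4\sqrt L$ when $\xi=1$. We estimate $\sqrt r\,\bar x$ by $Y\mathbf 1_{\{Y>2\sqrt L\}}$. The error is at most $2|z|$ when $\xi=1$, and is $z\mathbf 1_{\{z>2\sqrt L\}}$ when $\xi=0$. By \eqref{e.q} and Jensen's inequality, $r^2q'(r)$ is at most the fourth moment of this error, which is $O(\rho)=o(c_L)$.

\smallskip

\emph{Step 4.} We have shown that $(1+r^2)\,|q'/c_L-Q'|$ tends to $0$ uniformly on $[0,\infty)$. We now round $\bar x$ to a finite grid that depends only on $L$. By Lemma~\ref{l.zeros}(1) and the bound $q'\le3/r^2$, we can take the grid so fine that the resulting change $D$ in $q'/c_L$ satisfies
\[
\int_0^\infty|D|+\sup_{r\ge0}\,(1+r)|D(r)|+\|D\|_{C^{\lfloor L\rfloor}([0,L])}\le\frac1L .
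\]
Finally, we translate the prior so that its mean is $\sqrt{c_LQ(0)}$. This leaves $q'$ unchanged and gives $q(0)=c_LQ(0)$. Each operation is continuous in $\lambda$.
\end{proof}

Every bounded nondecreasing function from $[0,\infty)$ to itself is a bounded almost-everywhere limit of profiles. By \eqref{e.hl}, every solution of \eqref{e.hj} whose initial condition is convex, nondecreasing, Lipschitz and zero at the origin is therefore a locally uniform limit of rescaled free energies $c^{-1}f(t/c,h)$.

\begin{proof}[Proof of Theorem~\ref{t.class}]
The first step shows that the conditions are necessary, and the next three construct the prior.

\smallskip

\emph{Step 1.} A Dirac mass has no transition. For any other bounded prior with nonzero mean, all maximizers are positive, and so have odd order. The type $(1)$ is that of a regular point. By Theorem~\ref{t.finite}, the phase diagram is admissible.

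If $P$ is centered, then $\psi(r)\le Cr^2$, so $f(\cdot,0)$ vanishes on a maximal interval $(0,t_1]$, and $t_1$ is the first transition. The origin is a maximizer at $t_1$ and at no later time. It has order $1$ exactly when $2t_1q'(0)<1$, that is, when $t_1$ is below the spectral threshold. This gives the necessity in (2).

\smallskip

\emph{Step 2.} We fix a list as in the statement, and build a profile for it. The empty list is realized by $\delta_1$, so we assume that $k\ge1$. In case (2), we first delete the leading $1$ from $\mathbf m_1$; the origin will account for it. Writing $\mathbf m_i=(m_{i1},\dots,m_{i\ell_i})$, we choose points $0<r_{i1}<\dots<r_{i\ell_i}$ such that $r_{i+1,1}/r_{i\ell_i}>t_{i+1}/t_i$, and set
\[
H_i:=[r_{i1},r_{i\ell_i}],\qquad\Pi_i(r):=\prod_j(r-r_{ij})^{m_{ij}+1}\ge0 .
\]
Near each $r_{ij}$, the function $(\Pi_i'/r)'$ is equivalent to a positive multiple of the even power $(r-r_{ij})^{m_{ij}-1}$. We can thus choose compact intervals $J_i\subset(0,\infty)$, containing $H_i$ in their interior, such that
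\[
(\Pi_i'/r)'>0\ \text{ on }J_i\setminus H_i,\qquad\frac{\min J_{i+1}}{\max J_i}>\frac{t_{i+1}}{t_i}.
\]
For a small $\ep>0$, we set
\begin{equation}\label{e.model}
Q(r):=\frac r{2t_i}-2\ep\,\Pi_i'(r)\qquad(r\in J_i).
\end{equation}
Let $\kappa:=rQ'/Q$ be the slope of $\log Q$ as a function of $\log r$. For $\ep$ small, we have $\kappa>0$ on $J_i$ and $\kappa<1$ on $J_i\setminus H_i$. The average slope required between $J_i$ and $J_{i+1}$ also lies in $(0,1)$, so we can interpolate smoothly with $0<\kappa<1$. After $J_k$, we continue with $0<\kappa<1$ up to some $\beta$, with $\kappa=e^{-1/(\beta-r)}$ near $\beta$, and we take $\kappa=0$ beyond. In case (1), we do the same before $J_1$, and obtain a profile with $Q(0)>0$. We set $\Psi(r):=\frac12\int_0^rQ$.

In case (2), we define $\Psi$ and $Q=2\Psi'$ before $J_1$ as follows. For $\ep$ small, the function $r^2/(8t_1)-\ep\Pi_1(r)$ has positive second derivative on $[0,\min J_1]$, is negative at $0$, and is positive at $\min J_1$. Its positive part is convex, has a single corner, and is strictly below $r^2/(8t_1)$ on $(0,\min J_1]$. We obtain $\Psi$ by smoothing the corner, in such a way that $Q$ is a profile with $Q(0)=0$ and
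\begin{equation}\label{e.below}
\sup_{0<r\le\min J_1}\frac{\Psi(r)}{r^2}<\frac1{8t_1}.
\end{equation}
In this case, we also redefine $H_1:=[0,r_{1\ell_1}]$.

\smallskip

\emph{Step 3.} We find priors that satisfy exactly the conditions for coexistence and degeneracy. For a smooth function $\phi$, let $A(\phi)\in\R^d$ list the numbers $\phi^{(l)}(r_{ij})$ for $1\le l\le m_{ij}$, the differences $\phi(r_{ij})-\phi(r_{i1})$ for $j\ge2$, and, in case (2), the number $\phi(r_{11})$. The derivatives of a function at distinct points can be prescribed independently. So there are smooth functions $\chi_1,\dots,\chi_d$, supported in the interior of $\bigcup_iJ_i$, whose images under $A$ form the canonical basis.

We apply Proposition~\ref{p.sparse}, and denote by $\Psi_{L,\lambda}$ the function $\psi$ of the prior $P_{L,\lambda}$, divided by $c_{L,\lambda}$. By Lemma~\ref{l.zeros}(1), the map $\lambda\mapsto A(\Psi_{L,\lambda})-A(\Psi)$ is continuous. As $L\to\infty$, it converges to the identity uniformly on $\{|\lambda|\le\delta\}$. By Brouwer's theorem, it has a zero $\lambda_L$ for $L$ large, and $\lambda_L\to0$. Writing $\Psi_L:=\Psi_{L,\lambda_L}$ and $Q_L:=2\Psi_L'$, we have
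\begin{equation}\label{e.exact}
A(\Psi_L)=A(\Psi),\qquad Q_L(0)=Q(0),\qquad Q_L\Rightarrow Q .
\end{equation}

\smallskip

\emph{Step 4.} We show that for $L$ large, the initial condition $\Psi_L$ has exactly the prescribed phase diagram. Let $\Phi_t(r):=\Psi_L(r)-r^2/(8t)$ and $\Lambda_L(r):=Q_L(r)/r$. We use the following consequence of Taylor's formula: if functions converge in $C^\infty(J_i)$ and are all divisible by a given polynomial, then the quotients converge uniformly.

By \eqref{e.model} and \eqref{e.exact}, the quotient $(\Phi_{t_i}-\Phi_{t_i}(r_{i1}))/\Pi_i$ tends to $-\ep$ uniformly on $J_i$. The maximizers of $\Phi_{t_i}$ over $J_i$ are thus the points $r_{ij}$, with orders $m_{ij}$. In case (2), we also have $\Phi_{t_1}(r_{11})=0$. Moreover, $\Psi_L$ satisfies \eqref{e.below}, because $\Psi_L''\to\Psi''$ uniformly. So the origin is the only other maximizer over $H_1$, and it has order $1$.

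We next check that $\Lambda_L'<0$ outside $\bigcup_iH_i$. Let $r_{ij}$ be a positive endpoint of $H_i$. On the closure of the adjacent component of $J_i\setminus H_i$, the quotient of $\Lambda_L'$ by the even power $(r-r_{ij})^{m_{ij}-1}$ converges uniformly to a negative continuous function. Outside $\bigcup_i(J_i\cup H_i)$, the function $r^2\Lambda_L'=rQ_L'-Q_L$ converges uniformly to $(\kappa-1)Q$, which is negative and bounded away from $0$ there. This proves the claim. Since $\Lambda_L=1/(2t_i)$ at the positive endpoints of $H_i$, the restriction of $\Lambda_L$ to the complement of $\bigcup_iH_i$ is injective and avoids the values $1/(2t_i)$. In case (2), it is also smaller than $1/(2t_1)$.

Now let $r$ be a maximizer of $\Phi_t$ over $[0,\infty)$. If $r\notin\bigcup_iH_i$, then $\Lambda_L(r)=1/(2t)$. So $r$ is determined by $t$ and has order $1$, the time $t$ is none of the $t_i$, and $t>t_1$ in case (2). Suppose instead that $r\in H_i$ and $t\ne t_i$. Both endpoints of $H_i$ maximize $\Phi_{t_i}$ over $H_i$, and $\Phi_t-\Phi_{t_i}$ is strictly monotone. So $r$ is the right endpoint if $t>t_i$, and the left endpoint if $t<t_i$. A positive endpoint is critical only when $t=t_i$. The only remaining possibility is that $r=0$ and $t<t_1$, in case (2), and then $r$ has order $1$.

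It follows that $(t,0)$ is regular for every $t\notin\{t_1,\dots,t_k\}$, and that $t_i$ has the prescribed type. The prior $P_{L,\lambda_L}$ itself has these transitions at the times $t_i/c_{L,\lambda_L}$, and a dilation of the prior moves them to the times $t_i$.
\end{proof}

\section{Unbounded priors}
\label{s.unbounded}

The first part of Theorem~\ref{t.unbounded} comes from a pinch singularity: at a complex value of $r$ close to the real axis, two zeros of $Z(\cdot,r)$ collide on the contour of integration.

\begin{lemma}[Singularities near the real axis]\label{l.pinch}
Let $P_0$ be a prior on $[1,b]$, and let $0<\delta<r_0$. There exists $b'<\infty$ with the following property. By adding to $P_0$ a measure on $[1,b']$ of arbitrarily small mass, and normalizing, we can obtain a prior for which $q$ has no holomorphic extension to the disk $\{|r-r_0|<\delta\}$.
\end{lemma}

\begin{proof}
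We fix $a$ so large that $2\pi/a^2<\delta$ and $\pi(2ab+b^2)/a^2\le1$. Since $q'$ is invariant under translations of the prior, we may translate $P_0$ by $-(a+b)$, so that it is supported in $[-a-b,-a]$. The added measure will be supported in $[0,a+b]$, so that $b'=2(a+b)$. There are three steps.

\smallskip

\emph{Step 1.} We define the prior. For $\theta_0>0$, let $\check\mu(\d x):=e^{\theta_0x}P_0(\d x)$, and let $\mu$ be its reflection, which is supported in $[a,a+b]$. Set
\[
M(\theta,r):=2\int e^{-\frac r2x^2}\cosh(\theta x)\,\d\mu(x).
\]
For $0\le s\le2\pi/a^2$, the phase $sx^2/2$ varies by at most $1$ over the support of $\mu$. Hence $M(0,r_0+is)$ does not vanish, and has a continuous argument lying between $-s(a+b)^2/2$ and $-sa^2/2$. There is thus a first $s_*\in(0,2\pi/a^2]$ at which it is a negative real number, say $-w$. We set $r_*:=r_0+is_*$, and take the prior proportional to
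\[
e^{-\theta_0x}\,(\check\mu+w\delta_0+\mu)(\d x).
\]
The mass added to $P_0$ is at most $3e^{-a\theta_0}$, which is as small as we wish. With $N:=w+M$, the function $Z(\theta_0+\theta,r)$ of this prior is a constant multiple of $N(\theta,r)$. Since the conditional variance is $\partial_\theta^2\log Z$, we have for $r>0$ that
\begin{equation}\label{e.pinch}
q'(r)=\frac C{\sqrt r}\int_\R e^{-\frac{(\theta_0+\theta)^2}{2r}}\,\frac{\big(N\partial_\theta^2N-(\partial_\theta N)^2\big)^2}{N^3}\,\d\theta ,
\end{equation}
for some constant $C>0$.

\smallskip

\emph{Step 2.} We continue \eqref{e.pinch} along the segment $[r_0,r_*)$. We have
\begin{multline*}
|M(\theta,r_0+is)|^2\\
=4\iint e^{-\frac{r_0}2(x^2+y^2)}\cosh(\theta x)\cosh(\theta y)\cos\Big(\frac s2(x^2-y^2)\Big)\,\d\mu(x)\,\d\mu(y).
\end{multline*}
For $s\in[0,s_*]$, the cosine is positive and nonincreasing in $s$. For these $s$ and real $\theta$, we thus have $|M(\theta,r_0+is)|\ge w\cosh(a\theta)$, and
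\begin{equation}\label{e.Nlower}
|N(\theta,r_0+is)|\ge w\,(\cosh(a\theta)-1).
\end{equation}
Moreover, $N(0,r_0+is)\ne0$ for $s<s_*$, by the definition of $s_*$. The same formula gives $|M(\theta,r)|\ge c\cosh(a\theta)$ for $r$ near the segment. So each point of $[r_0,r_*)$ has a complex neighborhood on which $|N|$ is bounded below, uniformly in $\theta\in\R$. The right side of \eqref{e.pinch} is holomorphic in this neighborhood.

\smallskip

\emph{Step 3.} We show that this continuation is unbounded as $r=r_*-i\eta$ tends to $r_*$. Let $A:=\int x^2e^{-r_*x^2/2}\,\d\mu(x)$, which is nonzero by the bound on the phases. Since $N$ is even in $\theta$ and $N(0,r_*)=0$,
\[
N(\theta,r_*-i\eta)=A\,(i\eta+\theta^2)+O(\eta^2+\theta^4).
\]
For $\theta$ in a small fixed neighborhood of $0$, the integrand in \eqref{e.pinch} is therefore bounded by $C/(\eta+\theta^2)$. By \eqref{e.Nlower}, the other values of $\theta$ give a bounded contribution. Setting $\theta=\sqrt\eta\,v$ and using dominated convergence, we find that $\sqrt\eta$ times the right side of \eqref{e.pinch} tends to a nonzero multiple of
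\[
\int_\R\frac{(\zeta-v^2)^2}{(\zeta+v^2)^3}\,\d v,\qquad\text{with }\zeta=i .
\]
This integral is equal to $\pi/(2\sqrt\zeta)$ for $\zeta>0$, and hence for every $\zeta\notin(-\infty,0]$. So the limit is not zero. Since $|r_*-r_0|<\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.unbounded}]
Both parts use Baire's theorem. Step~1 proves (1), and Steps~2 and~3 prove (2).

\smallskip

\emph{Step 1.} We may assume that $\tau(a)\le e^{-a}$. Let $\cK$ be the set of priors on $[1,\infty)$ that satisfy the tail bound. This set is nonempty and compact for $W_2$. For rational numbers $0<\delta<r_0$ and an integer $n$, consider the priors in $\cK$ for which $q$ extends to a holomorphic function bounded by $n$ on $\{|r-r_0|<\delta\}$. By Montel's theorem, they form a closed set.

This set has empty interior. Indeed, any $P\in\cK$ can be approximated by a mixture $P_0$ of the law of $\min(\bar x,b)$, with weight $1-\ep$, and of $\delta_1$, with weight $\ep$. The tails of $P_0$ are bounded by $(1-\ep)\tau$. The prior given by Lemma~\ref{l.pinch} is thus in $\cK$ as soon as the added mass is at most $\ep\tau(b')$. By Baire's theorem, there exists $P\in\cK$ for which $q$, and hence $\psi$, is nowhere analytic.

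Suppose that $f(\cdot,0)$ is analytic on some open interval. There the maximizer $r(t)$ is unique. It is positive because $P$ is not centered, and it is strictly increasing by \eqref{e.mono}. Since $r(t)=t\sqrt{8\partial_tf(t,0)}$, it is analytic, and so it has an analytic inverse on a subinterval. The identity $\psi(r(t))=f(t,0)+r(t)^2/(8t)$ then shows that $\psi$ is analytic somewhere, a contradiction.

\smallskip

\emph{Step 2.} Let $\cG$ be the set of bounded symmetric priors with unit variance such that $\Lambda<1$ on $(0,\infty)$. It contains the uniform measure on $\{\pm1\}$, for which $q'<1$ on $(0,\infty)$. By \eqref{e.q} and Lemma~\ref{l.zeros}, for every bounded symmetric prior with unit variance, $\Lambda$ is smooth on $[0,\infty)$ and
\begin{equation}\label{e.start}
\Lambda(0)=1,\qquad\Lambda'(0)=-1 .
\end{equation}
We use the complete metric $\sum_{j\ge1}2^{-j}\min(1,W_{6-1/j})$, where $W_s$ is the Wasserstein distance of order $s$. In this step, we show that for every $P\in\cG$ and $\ep>0$, there are priors in $\cG$ arbitrarily close to $P$ for which $\Lambda$ fails to be nonincreasing on $[0,\ep]$.

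After reducing $\ep$, we may assume that the function $\Lambda$ of $P$ is decreasing on $[0,\ep]$. For $a$ large and $0\le\rho\le\rho_1:=a^{-6}\log^3a$, let $P_\rho$ be the measure
\begin{equation}\label{e.far}
(1-\rho)P+\frac\rho2(\delta_a+\delta_{-a}),
\end{equation}
dilated so as to have unit variance. As $a\to\infty$, we have $P_\rho\to P$ uniformly in $\rho$. The functions $q$ are monotone, so they converge locally uniformly, and $\Lambda_\rho\le1/r$. For $a$ large, we thus have $\Lambda_\rho<1$ on $[\ep,\infty)$ for every $\rho\le\rho_1$.

Consider the measure \eqref{e.far} with $\rho=\rho_1$, before dilation. Its variance is $\sigma^2=1+\rho_1(a^2-1)$. Take $r:=100\,a^{-2}\log a$. We estimate the signal by $a\operatorname{sign}(Y)$ if $|Y|>5\sqrt{\log a}$, and by the posterior mean for the prior $P$ otherwise. Unless $|z|\ge4\sqrt{\log a}$, an event of probability at most $2a^{-8}$, this rule identifies which of the three parts of \eqref{e.far} produced the signal. Its mean-square error therefore exceeds the minimal error for $P$ by at most $8a^{-6}$. By \eqref{e.q} and \eqref{e.basic}, for $a$ large,
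\[
q(r)\ge(\sigma^2-1)+r-r^2-8a^{-6}>\sigma^4r ,
\]
because $\sigma^2-1\sim a^{-4}\log^3a$ is much larger than $r^2$. After dilation, this reads $\Lambda_{\rho_1}(\sigma^2r)>1$, with $\sigma^2r<\ep$.

Let $\rho_*$ be the largest $\rho\in[0,\rho_1]$ such that $\Lambda_\rho$ is nonincreasing on $[0,\ep]$. We have just seen that $\rho_*<\rho_1$. By \eqref{e.start}, we have $\Lambda_{\rho_*}<1$ on $(0,\ep]$. By Lemma~\ref{l.zeros}(1), the map $\rho\mapsto\Lambda_\rho$ is continuous into $C^1([0,\ep])$. Using \eqref{e.start} again, we see that $\Lambda_\rho<1$ on $(0,\ep]$ for $\rho$ slightly larger than $\rho_*$. For such $\rho$, the prior $P_\rho$ has the required properties.

\smallskip

\emph{Step 3.} For each integer $j\ge1$, consider the following conditions on a prior in the closure of $\cG$:
\[
\sup_{r\ge1/j}\Lambda(r)<1,\qquad\text{and}\qquad\Lambda(r)<\Lambda(r')\ \text{ for some }0<r<r'<1/j .
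\]
Both define open sets. The first set contains $\cG$, and the second is dense by Step~2. By Baire's theorem, some prior satisfies both conditions for every $j$. It is symmetric, has unit variance, and has finite moments of every order less than $6$.

By \eqref{e.basic}, we have $\Lambda(r)\to1$ as $r\to0$. For $t>\frac12$, it follows from \eqref{e.Lambda} that the maximizers are positive and satisfy $\Lambda(r)=1/(2t)$. By the first condition, they tend to $0$ as $t\downarrow\frac12$. Suppose that the maximizer is unique for every $t$ in some interval $(\frac12,t')$. It is then a continuous increasing function of $t$, whose range is an interval $(0,r')$, and $\Lambda$ is decreasing on this interval. This contradicts the second condition. Hence first-order transitions accumulate at $\frac12$.
\end{proof}

\section{Extension to tensors}
\label{s.tensor}

We fix an integer $p\ge3$ and set $\gamma:=1/(p-1)$. For the inference of a rank-one tensor of order $p$ with a bounded prior, the nonlinearity in \eqref{e.hj} becomes $2^{p-1}(\partial_hf)^p$, with the same initial condition \cite{M}; see also \cite{LMLKZ}. On the boundary, the Hopf-Lax formula reads
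\[
f(t,0)=\sup_{r\ge0}\Phi_t(r),\qquad\Phi_t(r):=\psi(r)-\frac{r^{1+\gamma}}{2(1+\gamma)(pt)^\gamma}.
\]
We define phase transitions as before. When the prior has nonzero mean, all maximizers are positive, and types are also defined as before.

\begin{theorem}[Phase diagrams for tensors]
For every $p\ge3$, every bounded prior has finitely many phase transitions. The phase diagrams of bounded priors with nonzero mean are exactly the admissible lists.
\end{theorem}

\begin{proof}
We replace \eqref{e.Lambda} by
\[
\Phi_t'(r)=\frac{r^\gamma}2\big(\Lambda(r)-(pt)^{-\gamma}\big),\qquad\Lambda(r):=\frac{q(r)}{r^\gamma}.
\]

\emph{Step 1.} We prove finiteness, assuming as we may that $P$ is not a Dirac mass. The function $r^{1+\gamma}\Lambda'=rq'-\gamma q$ is analytic on $(0,\infty)$, and is negative for large $r$ by \eqref{e.basic}. As $r\to0$, it tends to $-\gamma q(0)<0$ if $P$ is not centered, and it is equivalent to $(1-\gamma)q'(0)r$ otherwise. It thus has finitely many zeros, and each $\Phi_t$ has finitely many maximizers.

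If $r_+(t)=0$, then $f(\cdot,0)$ vanishes on $(0,t]$, so at most one such $t$ is a transition. If $r_+(t)>0$, the arguments in Steps~1 and~4 of the proof of Theorem~\ref{t.finite} show that $t$ is a transition if and only if there are several maximizers, or a single one of order greater than $1$. In either case, $[r_-,r_+]$ contains a positive zero of $\Lambda'$. By the analogue of \eqref{e.mono}, distinct transitions give distinct zeros. Positive maximizers have finite odd order, so the phase diagram is admissible when the mean is nonzero.

\smallskip

\emph{Step 2.} For the converse, we follow case (1) of the proof of Theorem~\ref{t.class}. We choose $J_i$ such that $(\Pi_i'/r^\gamma)'>0$ on $J_i\setminus H_i$, with the same spacing condition, and replace \eqref{e.model} by
\[
Q(r):=\Big(\frac r{pt_i}\Big)^\gamma-2\ep\,\Pi_i'(r).
\]
The average slope required between $J_i$ and $J_{i+1}$ now lies in $(0,\gamma)$, so we extend $Q$ with $0<\kappa<\gamma$ in place of $0<\kappa<1$. Step~3 of that proof does not involve $p$. In Step~4, the function $r^{1+\gamma}\Lambda_L'$ converges uniformly to $(\kappa-\gamma)Q$, and $(pt)^{-\gamma}$ replaces $1/(2t)$; nothing else changes. The resulting prior has its transitions at the times $t_i/c_{L,\lambda_L}^{\,p-1}$. Multiplying the signal by $s$ divides these times by $s^{2p}$, which allows us to move them to the times $t_i$.
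\end{proof}

\end{document}
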